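# Learning from Fuzzy Labels by Reduction: A Computational Blackwell Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudo label-based methods learn from fuzzy labels by rewriting the annotations and passing them to a learner designed for another kind of supervision. We determine when this is possible. An annotator assigns to each true label a credal set of annotation laws, and the law may vary within that set from one instance to another. For every pair of annotators, we give a necessary and sufficient condition for learning from the first to reduce, in polynomial time and in a black-box way, to learning from the second. The condition is a hereditary version of Blackwell's garbling criterion and can be decided by finitely many linear programs. We also characterize parallel reductions, such as random resampling, and show that iteration is strictly more powerful. It follows that imprecision and label noise are incomparable, and that tolerance to ambiguity cannot be boosted. Finally, we prove unconditional statistical query lower bounds. These identify the transition matrices, and the two-label annotators, to which Kearns's noise-tolerance theorem extends.

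*Key words:* Weakly Supervised Learning, Fuzzy Labels, Pseudo Labels, Comparison of Experiments, Statistical Queries

## 1. Introduction

Weak supervision takes many forms, including noisy labels [1], sets of candidate labels [6, 17] and possibility distributions [4]. Many algorithms convert one form into another. Label relaxation turns precise but unreliable labels into imprecise ones [16]. Campagner's Random Resampling-based Learning (RRL) goes the other way: it draws pseudo labels from fuzzy labels and trains existing learners on them in parallel [4].

RRL was proposed to obtain the guarantees of generalized risk minimization without its computational cost. Its pseudo labels are noisy, however, and the noise depends on the instance. This leaves two questions. What must the base learner tolerate for *some* pseudo label-based method to work? And do the sequential methods, which are described but not analyzed in [4], have more power than the parallel ones?

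Both are instances of a more general question: when does an efficient learner for one form of supervision yield an efficient learner for another?

The classical comparison of information sources is Blackwell's theorem [2]. One experiment is at least as useful as another in every decision problem exactly when the second is a random post-processing, or *garbling*, of the first. Weighted variants have been studied in economics [15], and the statistical cost of indirect labels is analyzed in [19, 21]. On the computational side, particular conversions are known. Ralaivola et al. [18] reduce class-conditional noise to uniform noise. Kearns [14] and Fotakis et al. [11] simulate statistical query (SQ) learners under invertible, instance-independent corruption. Conversely, SQ lower bounds for linear classifiers are known under Massart noise [5], and for certain transition matrices in which one row is a convex combination of the others [9]. To our knowledge, no criterion covers arbitrary pairs of annotators.

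We prove the following results.

1. One annotator reduces to another if and only if every finite set of its behaviors that involves two labels admits a garbling, with discarding allowed, that keeps two labels. Otherwise every reduction has exponential cost (Theorem 3.1).
2. A parallel reduction exists if and only if a single garbling keeps every behavior. In that case one call to the base learner suffices (Theorem 3.2).
3. With at least three labels, fuzzy annotators form a continuum of inequivalent levels, and sufficiently ambiguous ones are incomparable with label noise (Corollaries 3.1 and 3.2).
4. A convex-geometric obstruction defeats every SQ algorithm, even one that knows the hypothesis class (Theorem 4.1). This gives an exact converse to the simulation theorems of [11, 14].

## 2. Background

### 2.1. Annotators and Fuzzy Labels

Let $Y$ be a set of $k\ge2$ labels. Distributions on a finite set $\Sigma$ are written as row vectors in the simplex $\Delta(\Sigma)$.

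**Definition 2.1 (Annotator).** *An annotator $K$ consists of a finite alphabet $\Sigma$ and pairwise disjoint, nonempty polytopes $K_y\subseteq\Delta(\Sigma)$, for $y\in Y$. A* mode *is a pair $u=(y_u,v_u)$ with $v_u\in K_{y_u}$. It is* extreme *if $v_u$ is a vertex of $K_{y_u}$.*

Intuitively, a mode is one way in which the annotator may behave on a given true label. Disjointness is needed for the label to be identifiable.

A *$K$-instance* consists of a distribution $D$ on a countable set $X$, a target $h:X\to Y$, and arbitrary laws $P_x\in K_{h(x)}$. An example is a pair $(x,\sigma)$ with $x\sim D$ and $\sigma\sim P_x$. The error of a classifier $g$ is $\Pr_D[g(x)\ne h(x)]$.

**Example 2.1.** We will use three families of annotators.

- A *transition matrix* $M$ with distinct rows defines $K_y=\{M_y\}$. The identity matrix is the *precise* annotator.
- For $\gamma<1$, the annotator $\mathrm{Sup}(\gamma)$ returns a set $S\subseteq Y$. The set always contains the true label, and contains any other given label with probability at most $\gamma$ [6, 17].
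- For $\phi<1$, the annotator $\mathrm{Fuz}(\phi,k_*)$ returns a normalized possibility distribution $\pi$, with degrees in a fixed finite scale containing 0 and 1. For the true label $y$, it satisfies $\pi(y)>0$ and $\Pr[\pi(y)=1]\ge k_*$. For $z\ne y$, it satisfies $\Pr[\pi(z)>0]\le\phi$. These are the lower knowledge and falsifiability parameters of [4].

Annotators are fixed throughout. Constants, including the degrees of polynomials, may depend on them.

### 2.2. Learners and Reductions

**Definition 2.2 (Learner).** *A $K$-learner for a class $\mathcal H$, with parameters $(d,c)$, returns a classifier on every finite sample. For every $\epsilon\in(0,1)$, given $\lceil(d/\epsilon)^c\rceil$ examples from any $K$-instance with target in $\mathcal H$, its expected error is at most $\epsilon$.*

**Definition 2.3 (Reduction).** *A reduction from $K$ to $K'$ receives $d,c,\epsilon$, examples from a $K$-instance, and oracle access to a $K'$-learner $A$ with parameters $(d,c)$ for an unknown class containing the target. It may call $A$ on any samples it constructs, and must always achieve expected error at most $\epsilon$. It is* parallel *if it chooses all its calls before seeing any answer.*

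*We say that $K$* reduces to *$K'$ if, for each fixed $c$, some reduction uses a number of examples and calls polynomial in $d/\epsilon$.*

RRL has the form of a parallel reduction, while self-training is sequential. Our lower bounds allow the reduction unlimited computation and full access to the classifiers that $A$ returns.

## 3. Reductions between Annotators

We first give a reduction in Section 3.1, and then an obstruction in Section 3.2. Section 3.3 shows that they match, and Section 3.4 draws consequences. Throughout, $K$ and $K'$ have alphabets $\Sigma$ and $\Sigma'$, and $C_y=\{tP:t\ge0,\ P\in K'_y\}$.

**Definition 3.1 (Garbling).** *Let $U$ be a finite set of modes of $K$. A $U$-garbling is a nonnegative matrix $T\in\mathbb R^{\Sigma\times\Sigma'}$ such that*
$$v_uT\in C_{y_u}\qquad\text{for every }u\in U.$$
*It* retains *the mode $u$ if $v_uT\ne0$.*

Intuitively, once $T$ is scaled to have row sums at most 1, it rewrites $\sigma$ as $\sigma'$ with probability $T(\sigma,\sigma')$ and otherwise discards the example. Discarding may change the distribution of instances, which a distribution-free learner tolerates.

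**Example 3.1.** On $\mathrm{Sup}(\gamma)$, RRL uses $T(S,y)=\mathbf 1[y\in S]/|S|$. The probability of the correct pseudo label then exceeds that of any other by at least $(1-\gamma)/k$. Thus RRL garbles imprecision into bounded, instance-dependent noise.

### 3.1. A Pseudo Label-based Reduction

A *$U$-instance* draws $x$, then a hidden mode $u\in U$ with $y_u=h(x)$, and then $\sigma\sim v_u$. Every $K$-instance is a $U$-instance when $U$ is the set of extreme modes. Conditioning a $U$-instance on an event about $(x,u)$ gives another $U$-instance.

For $Z\sim\mathrm{Bin}(N,q)$, we will use the bound
$$q\Pr[Z<m]\le q\,\mathbb E\frac{m}{Z+1}\le\frac mN.\tag{1}$$

**Lemma 3.1.** *Let $T$ be a $U$-garbling, and let $R\neq\emptyset$ be the set of modes it retains. On any $U$-instance, $\mathrm{poly}(d/\delta)$ examples and at most one call to $A$ produce a classifier $g$ with*
$$\mathbb E\,\Pr[u\in R,\ g(x)\ne h(x)]\le\delta.$$

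*Proof.* Scale $T$ to have row sums at most 1. Put $\beta=\min_{u\in R}\|v_uT\|_1>0$, and let $m$ be the sample size of $A$ at accuracy $\beta\delta/2$. Apply $T$ to $\lceil 2m/(\beta\delta)\rceil$ examples. If at least $m$ are kept, run $A$ on the first $m$. Otherwise return a constant.

Let $q$ be the probability of keeping an example. The case $q=0$ is trivial. Given $x$ and the event that the example is kept, the new annotation has law proportional to $\mathbb E[v_uT\mid x]\in C_{h(x)}$. The kept examples therefore come from a $K'$-instance with target $h$.

If $g$ has error $e$ on that instance, then $\Pr[u\in R,\ g\ne h]\le qe/\beta$. So the runs that call $A$ contribute at most $\delta/2$ to the expectation. By (1), the other runs also contribute at most $\delta/2$. □

Algorithm 1 uses $g$ to split the feature space into cells, each of which excludes some mode. The elimination of modes resembles peeling in erasure decoding, where the obstructions are stopping sets [8].

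**Algorithm 1** Sequential garbling.

```
procedure SPLIT(U, ε)
    if U involves at most one label then
        return that label (any label if U is empty)
    T ← a U-garbling that retains modes of two different labels
    R ← the modes retained by T
    g ← the classifier of Lemma 3.1
    for all b ∈ Y do
        U_b ← U \ {u ∈ R : y_u ≠ b}
        f_b ← SPLIT(U_b, ε/4), on fresh examples with g(x) = b
    return x ↦ f_{g(x)}(x)
```

**Proposition 3.1.** *Suppose the garbling required by Algorithm 1 exists for every set of extreme modes involving at least two labels. Then $K$ reduces to $K'$ with a constant number of calls.*

*Proof.* We show by induction on $|U|$ that the algorithm attains expected error $\epsilon$ on $U$-instances with polynomially many examples. This is clear when $U$ involves at most one label.

Otherwise $R$ involves two labels, so $U_b\subsetneq U$ for every $b$. Let $n$ bound the sample sizes of the recursive calls. Apply Lemma 3.1 with $\delta=\epsilon/(2(n+1))$, and then draw $\lceil4kn/\epsilon\rceil$ fresh examples. Give the $b$-th recursive call the first $n$ examples with $g(x)=b$. If there are fewer than $n$, let $f_b$ be constant.

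Fix $g$, and put
$$q_b=\Pr[g(x)=b],\qquad e_b=\Pr[g(x)=b,\ u\notin U_b].$$
Then $\sum_be_b=\Pr[u\in R,\ g\ne h]$.

If $e_b<q_b$, the law conditioned on $g(x)=b$ is within total variation $e_b/q_b$ of a $U_b$-instance. Couple the $n$ training examples and one test example with examples from that instance. By induction and (1), the contribution of this cell to the expected error is at most
$$q_b\frac\epsilon4+(n+1)e_b+\frac{\epsilon}{4k}.$$
This bound is trivially valid when $e_b=q_b$.

Summing over $b$ and averaging over $g$ gives at most $\epsilon/4+(n+1)\delta+\epsilon/4=\epsilon$. The recursion has constant depth and branching, so the sample size is polynomial and the number of calls is constant. □

For rational polytopes the garblings can be chosen rational, and the algorithm runs in polynomial time whenever $A$ does.

### 3.2. An Impossibility Result

A reduction can do much more than garble examples independently. It can repeat points, invent new ones, or choose annotations jointly over the whole sample. We construct a learner against which none of this helps. The idea of releasing a secret only when the data are good enough also underlies the separations in [7].

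We use Hoffman's theorem [12]: for every real matrix $G$, the distance from $z$ to the cone $\{z':Gz'\le0\}$ is at most a constant times $\|(Gz)^+\|_1$.

**Proposition 3.2.** *Let $U$ be a finite set of modes, and let $B\subseteq U$ be a nonempty set of modes that no $U$-garbling retains. Let $a$ be a label that occurs in $U$ but not in $B$.*

*Then, for $c=6$ and $\epsilon=1/(2|U|)$, every parallel reduction needs $\exp(\Omega(d^{1/3}))$ examples or calls. If every mode of $U\setminus B$ has label $a$, the same holds for every reduction.*

*Proof.* **Step 1: a test that garblings cannot pass.** For a family $\mathbf n=(n_u)_{u\in U}$ of vectors in $\mathbb R^{\Sigma'}$, define
$$\Phi(\mathbf n)=\sum_{u\in B}\|n_u\|_1-\lambda\sum_{u\in U}\mathrm{dist}_1(n_u,C_{y_u}),$$
where $\mathrm{dist}_1$ is the $\ell_1$ distance.

The $U$-garblings form a polyhedral cone. A matrix $T\ge0$ violates its defining inequalities by at most a constant times $\sum_u\mathrm{dist}_1(v_uT,C_{y_u})$. By Hoffman's theorem, $T$ is within a constant multiple of that sum from some $U$-garbling $T'$. Since $v_uT'=0$ for $u\in B$, a sufficiently large constant $\lambda$ gives
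$$\Phi\big((v_uT)_{u\in U}\big)\le0\qquad\text{for every }T\ge0.\tag{2}$$
Note that $\Phi$ is $(1+\lambda)$-Lipschitz in $\ell_1$.

**Step 2: the instance and the learner.** Let $D$ be uniform on $X=\{0,1\}^d$. Give each point an independent uniform mode $u(x)\in U$, and set $h(x)=y_{u(x)}$ and $P_x=v_{u(x)}$. Let $h_0$ equal $a$ where $u(x)\in B$, and equal $h$ elsewhere.

On a sample of $m$ elements of $X\times\Sigma'$, the learner $A$ looks at the first occurrence of each distinct point. It lets $n_u(\sigma')$ count those with mode $u$ and annotation $\sigma'$.

- If $m\ge d$ and $\Phi(\mathbf n)\ge m^{2/3}$, we say that the sample *passes*, and $A$ returns $h$.
- Otherwise $A$ returns a *default* classifier. At a point that occurs at least $r=\lceil m^{1/6}\rceil$ times, it predicts the label whose polytope $K'_y$ is closest to the empirical law of that point's annotations. Elsewhere it predicts $h_0$.

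**Step 3: $A$ is a valid learner.** Fix the modes. Take $m\ge d$ examples from any $K'$-instance with target $h$, and an independent test point. Call $x$ *blocked* if $u(x)\in B$. A mistake requires one of three events.

(i) The test point occurs at least $r$ times in the sample and is decoded incorrectly. The polytopes $K'_y$ are a positive distance apart, so Chebyshev's inequality bounds the probability by $O(1/r)$.

(ii) The test point is blocked and occurs fewer than $r$ times in the sample, and the sample has fewer than $2m^{2/3}$ distinct blocked points. In any sequence of $m+1$ points, at most $r(2m^{2/3}+1)$ positions have this property when used as the test position. By exchangeability, the probability is $O(m^{-1/6})$.

(iii) The sample has at least $2m^{2/3}$ distinct blocked points but does not pass. Then $\lambda\sum_u\mathrm{dist}_1(n_u,C_{y_u})>m^{2/3}$. Given the points, the first annotations are independent, and the mean of $n_u$ lies in $C_{y_u}$. The sum of distances therefore has expectation $O(\sqrt m)$. Markov's inequality bounds the probability by $O(m^{-1/6})$.

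The expected error is thus $O(m^{-1/6})$. For large $d$, $A$ is a $K'$-learner for $\{h\}$ with parameters $(d,6)$.

**Step 4: the reduction cannot pass the test.** Suppose it uses at most $Q$ examples and $Q$ calls. Consider the *ideal run*, in which every call receives the default answer. In this run, all calls are determined by the reduction's examples and coins. For a parallel reduction this holds by definition. In the second case of the proposition it holds because $h_0\equiv a$.

Except with probability $Q^2/2^d$, the sampled points are distinct. Condition on such examples and on the coins. The modes remain independent. At an unseen point the mode is uniform. At a point seen with annotation $\sigma$, it equals $u$ with probability $v_u(\sigma)/Z(\sigma)$, where $Z(\sigma)=\sum_{w\in U}v_w(\sigma)$.

Fix a call of length $m\ge d$, and consider its first occurrences. Let $p(\sigma,\sigma')$ count the points seen with $\sigma$ and submitted with $\sigma'$. Let $p_0(\sigma')$ count the unseen points submitted with $\sigma'$. Then
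$$\mathbb E\,n_u=v_uT,\qquad\text{where}\quad T(\sigma,\sigma')=\frac{p(\sigma,\sigma')}{Z(\sigma)}+\frac{p_0(\sigma')}{|U|}\ge0$$
and $0/0=0$.

By (2), the call can pass only if some count deviates from its mean by $\Omega(m^{2/3})$. Each count is a sum of at most $m$ independent indicators. Hoeffding's inequality bounds the probability of passing by $\exp(-\Omega(d^{1/3}))$.

Consequently, if $Q\le\exp(c_0d^{1/3})$ for a small constant $c_0>0$, the real and ideal runs agree with probability $1-o(1)$.

**Step 5: the ideal run does not learn.** Its output depends only on the examples, the coins and $h_0$. Let $V$ consist of $B$ and the modes of $U$ with label $a$. An unseen point has $h_0(x)=a$ with probability $|V|/|U|$. Given the examples, the coins and $h_0$, the mode of such a point is uniform on $V$.

Since $V$ involves two labels, any prediction at that point is wrong with probability at least $1/|V|$. The expected error is therefore at least $1/|U|-o(1)$, in both the ideal and the real run. Some fixed assignment of modes attains this bound. □

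### 3.3. The Characterization

**Theorem 3.1 (Computational Blackwell Theorem).** *For any annotators $K$ and $K'$, the following are equivalent.*

*(a) $K$ reduces to $K'$.*

*(b) For every finite set $U$ of modes of $K$ involving at least two labels, some $U$-garbling retains modes of two different labels.*

*(c) Condition (b) holds for all sets of extreme modes.*

*If these conditions hold, a constant number of calls suffices. If they fail, every reduction needs $\exp(\Omega(d^{1/3}))$ examples or calls for $c=6$ and some constant accuracy.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Proposition 3.1.

Suppose (b) fails for $U$. The sum of two $U$-garblings is a $U$-garbling that retains every mode retained by either. Hence some label $a$ occurring in $U$ is the only label that any $U$-garbling can retain. Apply the second case of Proposition 3.2 with $B=\{u\in U:y_u\ne a\}$. □

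Whether some $U$-garbling retains a given mode is a linear feasibility problem. Thus (c) can be decided by finitely many linear programs.

**Theorem 3.2 (Parallel Reductions).** *Let $E$ be the set of extreme modes of $K$. A polynomial parallel reduction from $K$ to $K'$ exists if and only if some $E$-garbling retains all of $E$. In that case one call suffices.*

*Proof.* Sufficiency is Lemma 3.1 with $R=E$. If no garbling retains all of $E$, then closure under sums gives a mode $u$ that no garbling retains. Apply the first case of Proposition 3.2 with $B=\{u\}$ and any $a\ne y_u$. □

Thus, ensembling never enlarges the set of annotators that resampling can handle. Iteration does, as the next example shows.

**Example 3.2.** Let a label consist of a grade in $\{1,\dots,r\}$, with $r\ge3$, and a binary subtype. The annotator $K$ reports an interval containing the grade, with ambiguity at most $\gamma\in[1/2,1)$. Independently, it reports the subtype flipped with a fixed probability $\eta\in(0,1/2)$. The annotator $K'$ reports the exact grade and the same noisy subtype.

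Given $U$, let $G$ be its set of grades. Keep an annotation when its interval meets $G$ in exactly one grade, and replace the interval by that grade. This is a $U$-garbling. If $|G|=1$, it retains everything. Otherwise it retains the modes of the smallest and largest grades, since their intervals omit the neighboring grade of $G$ with probability at least $1-\gamma$. So $K$ reduces to $K'$.

No polynomial parallel reduction exists. Different grades have disjoint supports under $K'$, so an $E$-garbling must discard every interval shared by two grades. But grade 2 may emit only $\{1,2\}$ and $\{2,3\}$.

Finally, $K$ does not reduce to precise labels, because two modes that differ only in subtype have the same support. Here both iteration and a noise-tolerant base learner are needed.

### 3.4. Consequences for Learning from Fuzzy Labels

The annotators $\mathrm{Fuz}(\phi,k_*)$ and $\mathrm{Sup}(\phi)$ reduce to each other. In one direction we replace $\pi$ by its support, and in the other we replace a set by its indicator. The next two results therefore apply to both.

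**Corollary 3.1 (Ambiguity Hierarchy).** *Let $k\ge3$. Then $\mathrm{Sup}(\gamma)$ reduces to $\mathrm{Sup}(\gamma')$ if and only if $\gamma\le\gamma'$ or $\gamma<1/(k-1)$.*

*Proof.* If $\gamma\le\gamma'$, use the identity garbling. If $\gamma<1/(k-1)$, keep only singletons, which every mode emits with probability at least $1-(k-1)\gamma$.

Now let $\gamma\ge1/(k-1)$ and suppose a reduction exists. The laws in $K_y$ supported on pairs form a face $F_y$, which contains the uniform law on the pairs containing $y$. Let $U$ consist of the extreme modes in these faces, and take $T$ from Theorem 3.1. Both $y$ and $z$ can emit $\{y,z\}$, so $T$ maps this pair only to its supersets.

Choose a pair $\{y,z\}$ whose row sum $t$ is largest among all pairs. Then $t>0$. Let $v\in F_y$ put mass $\gamma$ on this pair and spread the rest evenly over the other pairs containing $y$. The vector $vT\in C_y$ has total mass at most $t$, and mass at least $\gamma t$ on sets containing $z$. Hence $\gamma'\ge\gamma$. □

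**Corollary 3.2 (Imprecision and Noise Are Incomparable).** *Let $k\ge3$ and $1/(k-1)<\gamma<1$. Then $\mathrm{Sup}(\gamma)$ reduces to no transition matrix. Moreover, no transition matrix with positive entries reduces to $\mathrm{Sup}(\gamma)$.*

*Proof.* For the first claim, take $U$ as in the previous proof, and let $M$ be the target matrix. Since $\gamma>1/(k-1)$, the face $F_y$ spans the point masses on all pairs containing $y$. Row $\{y,z\}$ of a $U$-garbling is therefore a multiple of both $M_y$ and $M_z$, so it is zero. No mode is retained.

For the second claim, take all $k$ modes of the matrix. If $T(\sigma,S)>0$, then every label produces $S$ with positive probability, so $S=Y$. This is compatible with $\gamma<1$ only if $T=0$. □

In particular, tolerance to a fixed noise matrix is not enough for a base learner to handle these fuzzy labels. This remains true however the pseudo labels are drawn, filtered or revised.

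**Corollary 3.3.** *A transition matrix $M$ with positive entries reduces to a transition matrix $M'$ if and only if $MT=\Lambda M'$ for some $T\ge0$ and some positive diagonal matrix $\Lambda$.*

*Proof.* Every nonzero garbling retains all modes of $M$. Apply Theorems 3.1 and 3.2. □

Blackwell's criterion is the case in which $\Lambda$ is the identity and $T$ is stochastic.

## 4. Statistical Query Learning

The previous lower bounds concern algorithms that know the class only through a base learner. In this section the class is known, and the data are accessed through expectations [14].

An *SQ learner of cost $m$* makes at most $m$ queries $\psi:X\times\Sigma\to[-1,1]$. Each answer is within $1/m$ of $\mathbb E\psi(x,\sigma)$. Computation is unrestricted. A sequence of classes $\mathcal H_n$ is *SQ-learnable from $K$* if cost $\mathrm{poly}(n/\epsilon)$ suffices for expected error $\epsilon$ on every $K$-instance with target in $\mathcal H_n$.

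**Definition 4.1.** *An annotator $K$ is* SQ-preserving *if every sequence that is SQ-learnable from precise labels is SQ-learnable from $K$.*

**Proposition 4.1.** *Suppose condition (c) of Theorem 3.1 holds, with $K'$ precise, when garblings are allowed to have negative entries. Then $K$ is SQ-preserving.*

*Proof.* We follow Algorithm 1. Now $v_uT=c_ue_{y_u}$ with $c_u\ge0$, where $e_y$ is a coordinate vector. Hence
$$\mathbb E\sum_yT(\sigma,y)\psi(x,y)=\mathbb E[c_u\psi(x,h(x))].$$
Let $q=\mathbb Ec_u$, and let $\beta$ be the least positive $c_u$. One query certifies either that $q\le\beta\delta$ or that $q\ge\beta\delta/2$.

In the first case, any $g$ satisfies the conclusion of Lemma 3.1. In the second, ratios of expectations simulate precise queries under the distribution reweighted by $c_u$. Running the precise learner at accuracy $\beta\delta/\max_u c_u$ gives the same conclusion.

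Let $m$ bound the cost of the recursive calls. For each cell, certify either that $q_b\le\epsilon/(4k)$, and skip it, or that $q_b\ge\epsilon/(8k)$. In the latter case, answer the recursive queries within $1/(2m)$ under the conditional law. These answers are valid for the associated $U_b$-instance unless $q_b<4me_b$.

The total expected error is thus at most $\epsilon/2+(4m+1)\delta$. Take $\delta=\epsilon/(8m+2)$. □

**Definition 4.2 (Mask).** *A* mask *for $K$ consists of a law $P_0\in\Delta(\Sigma)$ and a label $a$ such that:*

- *$P_0$ is a finite mixture of modes in which at least two labels have positive weight;*
- *for every $y\ne a$, $P_0$ is also a finite mixture of modes with labels other than $y$.*

Intuitively, the annotation frequencies $P_0$ make two labels possible and at most one label necessary.

**Theorem 4.1 (SQ Lower Bound).** *If $K$ has a mask, there are classes $\mathcal H_n$ that are SQ-learnable from precise labels, but for which learning from $K$ to some constant accuracy has SQ cost $\exp(n^{\Omega(1)})$.*

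The idea is to make each label other than $a$ avoid a slab orthogonal to a hidden direction. Precise labels reveal the direction through low-order moments, under any distribution without heavy points. The mask makes the annotations look the same inside and outside the slabs.

We use Gauss–Hermite quadrature [20], and the following tail bound [13, Theorem 6.7]. A polynomial $G$ of degree at most $\ell$ in Gaussian variables satisfies $\Pr[|G|>t\|G\|_2]\le\exp(-c_\ell t^{2/\ell})$ for $t\ge2$. The last step of the proof is the pairwise correlation argument of [3, 10].

*Proof.* **Step 1: polynomials that detect an empty slab.** Choose disjoint bounded intervals $I_y=(\alpha_y,\beta_y)$, for $y\ne a$. For large $j$, the Hermite polynomial $\mathrm{He}_j$ has two zeros $\xi,\xi'$ in $I_y$. Put
$$p_y(t)=(t-\alpha_y)(t-\beta_y)\left(\frac{\mathrm{He}_j(t)}{(t-\xi)(t-\xi')}\right)^2.$$
This polynomial is nonnegative outside $I_y$ and has degree $2j-2$. It is negative at $\xi,\xi'$ and vanishes at the other zeros of $\mathrm{He}_j$. Quadrature at those zeros has positive weights and is exact up to degree $2j-1$. So $p_y$ has negative mean under the standard Gaussian.

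Scale $p_y$ to have mean $-1$, and set $f_y=p_y+1$. Then $f_y$ has mean zero, and $f_y\ge1$ outside $I_y$. Let $\ell\ge2$ bound the degrees of these polynomials.

**Step 2: the class.** Let $n$ be large and $s=\lfloor\exp(n^{1/(5\ell)})\rfloor$. Fix a set $\Theta$ of $s$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $n^{-1/4}$ in absolute value. Random vectors have this property with high probability. Let $X$ consist of $s$ independent standard Gaussian vectors.

For each pair $(\theta,x)$, independently draw a mode from a mixture representing $P_0$. If $\langle\theta,x\rangle\in I_y$, use the mixture that omits $y$. Otherwise use the mixture involving two labels. Let $h_\theta(x)$ and $P_{\theta,x}$ be the label and the law of this mode, and put $\mathcal H_n=\{h_\theta:\theta\in\Theta\}$. By construction,
$$h_\theta(x)=y\ne a\quad\Longrightarrow\quad f_y(\langle\theta,x\rangle)\ge1.\tag{3}$$

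For some constant $\epsilon_0>0$, the following hold with probability $1-o(1)$.

- (P1) Every $x\in X$ has norm at most $2\sqrt n$.
- (P2) For every $y\ne a$ and every $\Theta'\subseteq\Theta$ of size $n$, the function $G(x)=\frac1n\sum_{\theta\in\Theta'}f_y(\langle\theta,x\rangle)$ exceeds $1/4$ at fewer than $2n$ points of $X$.
- (P3) For $\theta\ne\theta'$, we have $\big|\frac1s\sum_x\langle P_{\theta,x}-P_0,P_{\theta',x}-P_0\rangle\big|\le s^{-1/3}$.
- (P4) For $\theta\ne\theta'$, the functions $h_\theta$ and $h_{\theta'}$ disagree on at least a $3\epsilon_0$ fraction of $X$.

Property (P1) is Gaussian concentration.

For (P2), the Hermite expansion bounds the covariance of two summands by $|\langle\theta,\theta'\rangle|\,\mathbb Ef_y^2$. So $G$ has mean zero and variance $O(n^{-1/4})$. The tail bound gives
$$\Pr[G>1/4]\le\exp(-\Omega(n^{1/(4\ell)}))\le s^{-2}.$$
A union bound over $y$, $\Theta'$ and sets of $2n$ points gives failure probability at most $ks^{3n}s^{-4n}$.

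For (P3), the summands are independent, bounded and centered given $X$. For (P4), the disagreements are independent across points. Each has probability bounded below, because the mixture with two labels is used with constant probability. Hoeffding's inequality and a union bound give both properties.

Fix an outcome satisfying (P1)–(P4).

**Step 3: learning from precise labels.** Let $D$ be any distribution on $X$. By (P1), all values $|f_y(\langle\theta,x\rangle)|$ are at most some $F=\mathrm{poly}(n)$. Put $\rho=\epsilon/(40knF)$.

First find a set $W$ containing every point of mass at least $\rho$. To do so, bisect $X$ recursively, estimate the mass of each part within $\rho/4$, and continue only in parts with estimate at least $\rho/2$. There are $O(\log s)$ levels, with at most $4/\rho$ surviving parts on each. Every point of $W$ has mass at least $\rho/4$, so $k$ further queries determine its label.

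Next, for each $y\ne a$, estimate $\Pr[x\notin W,\ h(x)=y]$ within $\epsilon/(4k)$. If all estimates are at most $\epsilon/(2k)$, return the known labels on $W$ and $a$ elsewhere. The error is then at most $\epsilon$.

Otherwise, one of these events has probability at least $\epsilon/(4k)$. Let $\mu$ be $D$ conditioned on it. Every atom of $\mu$ has mass at most $4k\rho/\epsilon$. Estimate the moments of $\mu$ of degree at most $\ell$ to inverse polynomial accuracy. This determines $\mathbb E_\mu f_y(\langle\theta,x\rangle)$ within $1/4$, for all $\theta$ at once.

Let $L$ be the set of $\theta$ with estimate at least $3/4$. By (3), it contains the target. If $|L|\ge n$, the average $G$ over $n$ of its members has $\mathbb E_\mu G\ge1/2$. However, (P2) gives
$$\mathbb E_\mu G\le\frac14+2nF\cdot\frac{4k\rho}{\epsilon}<\frac12.$$
So $|L|<n$. Estimate the error of each member within $\epsilon/2$ and return the best. The total cost is $\mathrm{poly}(n/\epsilon)$.

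**Step 4: hardness from $K$.** Let $D$ be uniform on $X$, with annotation laws $P_{\theta,x}$. The *null value* of a query is its expectation when $x\sim D$ and $\sigma\sim P_0$ are independent.

Under target $\theta$, the true value of $\psi$ differs from the null value by $\langle\psi,\Delta_\theta\rangle$. Here $\Delta_\theta(x,\cdot)=P_{\theta,x}-P_0$, and the inner product averages over $x$ and sums over $\sigma$. We have $\|\psi\|^2\le|\Sigma|$ and $\|\Delta_\theta\|^2\le2$.

Suppose $j$ targets have a difference of magnitude at least $\tau=s^{-1/7}$. Sum their vectors $\Delta_\theta$ with the signs of these differences. The Cauchy–Schwarz inequality and (P3) give
$$j^2\tau^2\le|\Sigma|\,(2j+j^2s^{-1/3}),$$
so $j\le4|\Sigma|s^{2/7}$ for large $n$.

Now take a learner of cost at most $s^{1/7}$, and an oracle that returns the null value whenever this is valid. For any fixed coins, the learner receives only null values for all but $O(s^{3/7})$ targets. It returns the same classifier for all those targets. By (P4), that classifier has error at most $\epsilon_0$ for at most one of them. Hence some target forces expected error at least $(1-o(1))\epsilon_0$. □

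**Corollary 4.1.**

1. *A transition matrix is SQ-preserving if and only if its rows are linearly independent.*
2. *A two-label annotator is SQ-preserving if and only if each of $K_1,K_2$ lies in a face of $\mathrm{conv}(K_1\cup K_2)$ that is disjoint from the other.*
3. *For $k\ge3$, the annotator $\mathrm{Sup}(\gamma)$ is SQ-preserving if $\gamma<1/(k-1)$, and is not if $\gamma\ge2/(k+1)$. For three labels, the threshold is exactly $1/2$.*

*Proof.* (1) If the rows are independent, use a right inverse in Proposition 4.1. This direction is already known [11, 14]. Otherwise, take a linear dependence. Its coefficients sum to zero, so its positive and negative parts represent one law $P_0$ using disjoint sets of labels. These two mixtures and their average give a mask.

(2) If the faces exist, their exposing functionals can serve as the two columns of $T$ in Proposition 4.1. (Affine functionals on the simplex extend to linear ones.) Suppose instead that the smallest face containing $K_1$ meets $K_2$. A relative interior point $P_0$ of $K_1$ lies in the relative interior of that face. It is therefore also a mixture giving positive weight to both labels, and $(P_0,1)$ is a mask.

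(3) The positive claim follows by keeping singletons. For the negative claim, let $P_0$ be proportional to the measure with weight 1 on every pair and weight $k$ on $\{a\}$.

To omit a label $y\ne a$, assign $\{a\}$ and $\{a,y\}$ to the label $a$. Assign to each $z\notin\{a,y\}$ the pairs $\{z,a\}$ and $\{z,y\}$, together with half of every other pair containing $z$. Then $a$ receives weight $k+1$, and each such $z$ receives weight $(k+1)/2$. All the resulting modes have ambiguity at most $2/(k+1)$, and at least two labels occur. □

Thus, three labels with ambiguity $1/2$ can already raise the SQ cost of a class from polynomial to $\exp(n^{\Omega(1)})$, although its sample complexity remains polynomial [17].

## 5. Conclusion

We have characterized, for all pairs of annotators, when efficient learning transfers from one to the other through black-box reductions, both sequential and parallel. Rewriting annotations, discarding examples and recursing on predicted labels achieve every polynomial reduction that is possible.

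The results assume a deterministic target and fixed finite alphabets, and the polynomial in Proposition 3.1 can have large degree. The following problems remain open.

- Theorem 3.1 is complete for black-box reductions. We have not shown that its impossibility results extend to all polynomial-time learners under standard cryptographic assumptions.
- Proposition 4.1 and Theorem 4.1 do not match for every annotator. For $k\ge4$, Corollary 4.1 leaves open the range $1/(k-1)\le\gamma<2/(k+1)$. In addition, the precise learner in Theorem 4.1 is efficient in queries, but we do not bound its running time.
- A corresponding theory for imprecise features would have to allow garblings that change the instance as well as its annotation.
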